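\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\blam}{\bm{\lambda}}

\title{Distributionally Robust Sequential Decision Making\\
under Unknown Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

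\begin{document}
\maketitle

\begin{abstract}
Backward induction for distributionally robust Markov Decision Processes (MDPs) rests on independence across stages. In this paper, we remove that assumption. The system is driven by an observed exogenous noise with finitely many outcomes, whose marginal distributions are known or ambiguous and whose serial dependence is adversarial. We solve this problem exactly for systems with a single stock, convex piecewise linear costs and deterministic holding cost functions. Examples are the dynamic newsvendor without lead time, storage trading, single-leg revenue management and optimal stopping. When the marginals are known and the noise acts monotonically, we prove that non-anticipativity can be replaced by an ordering constraint: one sorts the outcomes of each period, plans along the sorted paths with perfect foresight, and never holds more stock on a higher path. The optimal value is then given by a minimum cost flow problem, and a Markov chain on the ranks is a worst-case distribution. For polyhedral ambiguity sets of marginals we give an exact polynomial-time algorithm that needs no monotonicity. Under independence, the same class of problems is $\#$P-hard. For general finite MDPs the comparison is reversed: with unknown dependence, even approximating the optimal value is PSPACE-hard.
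\end{abstract}

\section{Introduction}

The optimal strategy of a Markov Decision Process (MDP) depends on probabilities that are rarely known. Robust MDPs guard against the worst parameters in an uncertainty set (e.g., \cite{Iyengar,Nilim,WKR}), and distributionally robust MDPs guard against the worst distribution of the parameters in an ambiguity set (e.g., \cite{XuMannor,Yang,YuXu}). Chen, Yu and Haskell \cite{CYH} bring moment-based sets, distance-based sets and their hybrids into one format, show that backward induction solves the resulting problem, and apply it to a dynamic newsvendor.

Their first requirement is that the uncertain parameters of different states, and hence of different stages, be independent. For the newsvendor, the resulting guarantee covers demands whose distribution stays close to an estimate \emph{conditionally on the past}. A histogram of past demands supports only a statement about the unconditional distribution, and the difference can multiply the cost by a factor proportional to the horizon (Example~\ref{ex:unsafe}). Combining Wasserstein ambiguity with information on dependence is left in \cite{CYH} as a direction for research. The underlying question is how to decide sequentially when little or nothing is known about dependence. The ambiguity set is then not rectangular, so the usual Bellman equation is not available (cf. \cite{GSW,WKR}).

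For one-stage and two-stage decisions, ambiguity sets with given marginals have a long history (see e.g., \cite{ADSY,CMNSY,DLN,KH,MRZ,MN}). If the cost is supermodular in the noise, the worst case makes all components rise and fall together (see \cite{LQZ,Lorentz,Tchen}). This answer fails for sequential decisions. When all demands move together, the first observation can reveal the later ones, and the decision maker profits from it. The adversary has to make the noise persistent while keeping it hard to exploit.

The closest multi-stage results concern affine policies. These are optimal for one-dimensional robust problems with additive noise in a box \cite{BIP} or in certain lattices \cite{ISS}. Lifted affine rules are used as approximations under distributional ambiguity in \cite{BSZ}, and the recent preprint \cite{MP} studies the optimality of affine policies in distributionally robust constrained linear control. Like \cite{BIP,ISS}, we exploit a scalar state and supermodularity, and for additive noise our tractability results are in the same spirit. However, our class contains problems in which no affine or additively separable rule is optimal (Example~\ref{ex:affine}). Inventory control under a different model of dependence, where demand is a martingale, is solved in \cite{XG}. Our contributions are as follows.

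\begin{enumerate}
\item We study \emph{storage problems}, which have a single stock, finitely many noise outcomes, convex piecewise linear costs and holding cost functions that do not depend on the noise. For known marginals and a noise that acts monotonically, we prove that the optimal worst-case cost over all history dependent randomized strategies equals the value of a deterministic problem on the sorted outcomes (Theorem~\ref{thm:sort}). With $T$ steps and $N$ equally weighted observations per step, that problem has $TN$ variables and is the dual of a minimum cost flow problem. We also construct a saddle point, which consists of a Markov strategy and an $N$-state Markov chain. To the best of our knowledge, the formula and this description of the worst case are new.

\item We solve storage problems exactly in polynomial time when the marginals lie in polytopes, which covers the polyhedral instances of the format of \cite{CYH} (Theorem~\ref{thm:poly}). The noise need not be monotone. If the holding costs have a bounded number of distinct slopes, as in the undiscounted newsvendor with constant unit costs, the ambiguity sets may also restrict the joint distributions of consecutive periods. Under independence, storage problems are $\#$P-hard (see \cite{Halman} and Remark~\ref{rem:sharp}).

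\item We show that the tractability does not extend in general. The problem is NP-hard with two stocks or with random holding costs (Proposition~\ref{prop:two}). For explicitly listed finite MDPs driven by fair bits, which are easy under independence, it is PSPACE-complete to distinguish an optimal cost near $0$ from one near $1$ (Theorem~\ref{thm:pspace}).
\end{enumerate}

Section~\ref{sec:prelim} sets up the model and gives examples. Section~\ref{sec:known} treats known marginals, Section~\ref{sec:amb} treats ambiguous marginals, and Section~\ref{sec:general} contains the hardness results. Section~\ref{sec:num} works through small numerical examples, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notations.} We write $[N]=\{1,\dots,N\}$. Vectors are in boldface and random variables carry a tilde. A function $\psi$ of two ordered arguments, with values in $\R\cup\{+\infty\}$, is submodular if $\psi(a,b)+\psi(a',b')\le\psi(a',b)+\psi(a,b')$ whenever $a\le a'$ and $b\le b'$. A real function is supermodular if its negative is submodular. The breakpoints of a piecewise linear function include the endpoints of its domain. In statements about complexity, all data are rational and written in binary.

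\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Processes with Exogenous Noise}

At step $t\in[T]$ the system is in state $s_{t-1}$ and an outcome $\xi_t$ from a finite set $\Xi_t$ is revealed. The decision maker then takes an action $a_t$, pays $c_t(s_{t-1},a_t,\xi_t)$ and moves to $s_t=f_t(s_{t-1},a_t,\xi_t)$. An action that precedes the noise is modeled by an extra step at which $\Xi_t$ is a singleton.

A strategy $\bpi$ may use the whole history, as well as private randomness that is independent of the noise. We write $u(\bpi,\bxi)$ for its total cost on the sequence $\bxi=(\xi_1,\dots,\xi_T)$, averaged over the private randomness. If the $\tilde\xi_t$ are independent with known distributions, this is a classical MDP.

\subsection{Ambiguity Sets without Independence}

Fix a window length $m\ge1$. Let $\eta_t$ list the last $\min\{m,t\}$ outcomes up to step $t$, and let $\cZ_t$ be a polytope of distributions of $\tilde\eta_t$. We consider
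\[
\cF\triangleq\{\PP\mid \text{the distribution of }\tilde\eta_t\text{ under }\PP\text{ lies in }\cZ_t\ \ \forall t\in[T]\},
\]
which we assume to be nonempty, and the problem
\begin{equation}\label{eq:main}
v^*\triangleq\inf_{\bpi}\ \max_{\PP\in\cF}\ \E_\PP\big[u(\bpi,\tilde\bxi)\big].
\end{equation}
A strategy that attains $v^*$ is called distributionally robust. For $m=1$, nothing is assumed about dependence.

\begin{example}[The lifted format]
In \cite{CYH}, the uncertain parameter of the newsvendor is the probability vector $\tilde{\bm p}_t$ of the demand, and its distribution lies in a lifted ambiguity set. The distribution of the demand itself is $\E[\tilde{\bm p}_t]$, so we take $\cZ_t$ to be the set of these means. By Jensen's inequality, the conditional distribution in each scenario of the lifted set may be replaced by its mean. Hence $\cZ_t$ is the projection of an explicit polyhedron whenever the sets and functions of the format are polyhedral. For instance, the type-$1$ Wasserstein ball with the $\ell_1$ metric around observations $\bm p^\dag_1,\dots,\bm p^\dag_N$ gives
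\[
\cZ_t=\Big\{\frac1N\sum_{n\in[N]}\bm q_n\ \Big|\ \bm q_1,\dots,\bm q_N\text{ are probability vectors},\ \frac1N\sum_{n\in[N]}\|\bm q_n-\bm p_n^\dag\|_1\le\theta\Big\}.
\]
Bounds on means, and on mean absolute deviations from a given point, add linear constraints.
\end{example}

\begin{example}[Partial information on dependence]
With $m>1$, the sets $\cZ_t$ can fix the joint distribution of consecutive demands, bound their cross moments, or place them in a Wasserstein ball. Dependence over longer spans remains unrestricted.
\end{example}

\subsection{Storage Problems}

In a storage problem, the state is a stock $x_t\in\R$ with $x_0$ given. After observing $\xi_t$, the decision maker withdraws a quantity $w_t$, which may be negative. The stock becomes $x_t=x_{t-1}-w_t$, and the cost of the step is $k_t(w_t,\xi_t)+g_t(x_t)$.

\begin{assumption}\label{as:convex}
Each $k_t(\cdot,\xi)$ and each $g_t$ is convex and piecewise linear on a nonempty compact interval, and equals $+\infty$ outside it. With $\cX_t$ the domain of $g_t$ and $\cX_0=\{x_0\}$, some withdrawal has finite cost for every $x_{t-1}\in\cX_{t-1}$ and $\xi_t\in\Xi_t$.
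\end{assumption}

The next assumption says that a higher outcome makes withdrawing more attractive. It is used only in Section~\ref{sec:known}.

\begin{assumption}\label{as:mono}
For each $t$, we have $\Xi_t\subset\R$ and $k_t$ is submodular.
\end{assumption}

It holds for $\kappa(w-\xi)$ and for $\kappa(w)-\xi w$ with $\kappa$ convex, and for sums of such functions. The following problems satisfy both assumptions.

\begin{example}[Dynamic newsvendor]
Each period consists of two steps. At the ordering step there is no noise, and $k_t$ is a convex ordering cost on $[-C_t,0]$, where $C_t$ is the capacity. At the demand step, $k_t(w,\xi)$ is $0$ for $w=\xi$ and $+\infty$ otherwise, and $g_t(x)=\max\{h_tx,-b_tx\}$. The intervals $\cX_t$ are the ranges of reachable stocks, so that, unlike in the experiment of \cite{CYH}, the stock is not clipped. Lost sales, with the option to decline demand, correspond to $k_t(w,\xi)=b_t(\xi-w)$ on $[0,\xi]$ and a nonnegative stock.
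\end{example}

\begin{example}[Trading, revenue management and stopping]\label{ex:stop}
Let $\xi_t$ be a price, let $k_t(w,\xi)=-\xi w$ on an interval that contains $0$, and let $g_t=0$ on $[0,C]$. This describes trading with a battery or a warehouse. If $w\in[0,1]$ and $x_0=C$, it is the sale of $C$ seats to customers with random fares. For $C=1$ it is optimal stopping.
\end{example}

By Assumption~\ref{as:convex}, we may restrict attention to strategies with finite cost on every sequence. Averaging the withdrawals of a strategy over its private randomness does not increase its cost on any sequence. Thus deterministic strategies suffice. They form a polytope on which each $u(\cdot,\bxi)$ is convex and continuous, so the infimum in \eqref{eq:main} is attained.

We handle the constraints in $\cF$ by their Lagrange multipliers, as is classical for static problems \cite{KH,MN}. A \emph{penalty} $\blam$ is a collection of real functions $\lambda_t$ of $\eta_t$. Let $\zeta_t$ list the last $\min\{m-1,t\}$ outcomes, so that $\eta_t=(\zeta_{t-1},\xi_t)$ and $\zeta_t$ is a function of $\eta_t$. Set $v_T\triangleq0$ and, for $t=T,\dots,1$,
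\begin{equation}\label{eq:rec}
\begin{aligned}
G_t(y,\zeta_t)&\triangleq g_t(y)+v_t(y,\zeta_t), && y\in\cX_t,\\
M_t(x,\eta_t)&\triangleq\min_{y\in\cX_t}\{k_t(x-y,\xi_t)+G_t(y,\zeta_t)\}, && x\in\cX_{t-1},\\
v_{t-1}(x,\zeta_{t-1})&\triangleq\max_{\xi_t\in\Xi_t}\{M_t(x,\eta_t)-\lambda_t(\eta_t)\}, && x\in\cX_{t-1}.
\end{aligned}
\end{equation}
By induction, these functions are finite, convex and piecewise linear in the stock. We extend $G_t$ by $+\infty$ outside $\cX_t$. The \emph{$\blam$-greedy strategy} takes as its next stock the smallest minimizer $y$ in the second line. We write $\phi(\blam)\triangleq v_0(x_0)$ and $\sigma_t(\lambda_t)\triangleq\max_{\mu\in\cZ_t}\E_\mu[\lambda_t]$.

\begin{lemma}\label{lem:pen}
Under Assumption~\ref{as:convex}, the function $\phi$ is convex, the worst-case cost of the $\blam$-greedy strategy is at most $\phi(\blam)+\sum_t\sigma_t(\lambda_t)$, and
\begin{equation}\label{eq:pen}
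v^*=\min_{\blam}\Big\{\phi(\blam)+\sum_{t\in[T]}\sigma_t(\lambda_t)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Along any sequence, the greedy strategy satisfies
\[
k_t(w_t,\xi_t)+g_t(x_t)+v_t(x_t,\zeta_t)\le v_{t-1}(x_{t-1},\zeta_{t-1})+\lambda_t(\eta_t).
\]
Summing gives $u(\bpi,\bxi)\le\phi(\blam)+\sum_t\lambda_t(\eta_t)$, and taking expectations bounds its worst-case cost. For any deterministic strategy, the displayed inequality is reversed along the sequence that picks a maximizer in \eqref{eq:rec} at each step. Therefore
\begin{equation}\label{eq:phi}
\phi(\blam)=\min_{\bpi}\max_{\bxi}\Big\{u(\bpi,\bxi)-\sum_t\lambda_t(\eta_t)\Big\}.
\end{equation}
The inner maximum is jointly convex in $(\bpi,\blam)$, so $\phi$ is convex. Finally, let $\bpi$ attain $v^*$. Linear programming duality for the maximum over $\cF$ gives a penalty with
$v^*=\max_{\bxi}\{u(\bpi,\bxi)-\sum_t\lambda_t(\eta_t)\}+\sum_t\sigma_t(\lambda_t)$.
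By \eqref{eq:phi}, the right-hand side is at least $\phi(\blam)+\sum_t\sigma_t(\lambda_t)$.
\end{proof}

\section{Known Marginals Case}\label{sec:known}

In this section $m=1$ and $\cZ_t=\{\mu_t\}$, and $\Xi_t$ is the support of $\mu_t$. The argument $\zeta_t$ disappears from \eqref{eq:rec}.

Cut $(0,1]$ into consecutive intervals, of lengths $\omega_1,\dots,\omega_N>0$, on each of which the quantile functions of all $\mu_t$ are constant. This can be done with $N\le\sum_t|\Xi_t|$. Let $\xi_{t,i}$ be the quantile of $\mu_t$ on the $i^{\rm th}$ interval, so that
\[
\xi_{t,1}\le\dots\le\xi_{t,N},\qquad \mu_t=\sum_{i\in[N]}\omega_i\delta_{\xi_{t,i}}.
\]
We call $(\xi_{1,i},\dots,\xi_{T,i})$ the $i^{\rm th}$ \emph{sorted path}. If each $\mu_t$ is the empirical distribution of $N$ observations, we may take $\omega_i=1/N$, and the $i^{\rm th}$ path consists of the $i^{\rm th}$ smallest observation of every step.

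\begin{definition}
An \emph{ordered plan} is an array $(x_{t,i})$ with $x_{0,i}=x_0$ and $x_{t,1}\ge\dots\ge x_{t,N}$ for all $t$. The \emph{ordered problem} is
\begin{equation}\label{eq:ord}
\begin{array}{cl}
\min&\displaystyle\sum_{i\in[N]}\omega_i\sum_{t\in[T]}\big(k_t(x_{t-1,i}-x_{t,i},\xi_{t,i})+g_t(x_{t,i})\big)\\[4mm]
\text{s.t.}&x_{t,1}\ge x_{t,2}\ge\dots\ge x_{t,N}\quad\forall t\in[T].
\end{array}
\end{equation}
\end{definition}

Problem \eqref{eq:ord} has no non-anticipativity constraint, and it involves only $N$ of the exponentially many noise sequences. The planner knows the path in advance, but may not hold more stock on a higher path. Our main result is that this restriction costs exactly as much as not knowing the future under the worst dependence.

\begin{theorem}\label{thm:sort}
Consider a storage problem with known marginals. Under Assumptions~\ref{as:convex} and~\ref{as:mono}:
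\begin{enumerate}
\item The value $v^*$ equals the optimal value of the ordered problem \eqref{eq:ord}.
\item Given an optimal ordered plan, define a penalty during the backward recursion \eqref{eq:rec} by $\lambda_t(\xi_{t,1})=0$ and
\begin{equation}\label{eq:toll}
\lambda_t(\xi_{t,i+1})-\lambda_t(\xi_{t,i})=M_t(x_{t-1,i},\xi_{t,i+1})-M_t(x_{t-1,i},\xi_{t,i})\quad\forall i\in[N-1].
\end{equation}
Its greedy strategy $\bpi^*$, which is deterministic and Markov, is distributionally robust.
\item There is a Markov chain $\tilde\imath_1,\dots,\tilde\imath_T$ on $[N]$, with all marginals equal to $\bm\omega$, such that $\bpi^*$ and the distribution $\PP^*$ of $(\xi_{t,\tilde\imath_t})_{t\in[T]}$ form a saddle point:
\[
\E_\PP[u(\bpi^*,\tilde\bxi)]\le v^*\le\E_{\PP^*}[u(\bpi,\tilde\bxi)]\quad\text{for all }\PP\in\cF\text{ and all }\bpi.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has four steps. We record two monotonicity properties of \eqref{eq:rec} (Step~1), turn ordered plans into strategies (Step~2), turn an optimal strategy into an ordered plan (Step~3), and construct the chain (Step~4).

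\emph{Step 1.} Fix any penalty, and let $\Gamma_t(x,\xi)$ be the next stock of its greedy strategy. We show, by the standard arguments of \cite{Topkis}, that
\begin{itemize}
\item[(a)] $M_t$ is submodular on $\cX_{t-1}\times\Xi_t$;
\item[(b)] $\Gamma_t(x,\xi)$ is nondecreasing in $x$ and nonincreasing in $\xi$.
\end{itemize}
Let $x\le x'$ and $\xi\le\xi'$.

For (a), let $w$ be an optimal withdrawal at $(x',\xi)$ and $w'$ one at $(x,\xi')$. Use $\min\{w,w'\}$ at $(x,\xi)$ and $\max\{w,w'\}$ at $(x',\xi')$. If $w\le w'$, the terms in $k_t$ are unchanged, and convexity gives
\[
G_t(x-w)+G_t(x'-w')\le G_t(x'-w)+G_t(x-w').
\]
If $w>w'$, the terms in $G_t$ are unchanged, and Assumption~\ref{as:mono} gives $k_t(w',\xi)+k_t(w,\xi')\le k_t(w,\xi)+k_t(w',\xi')$. In both cases $M_t(x,\xi)+M_t(x',\xi')\le M_t(x',\xi)+M_t(x,\xi')$.

For (b), let $y=\Gamma_t(x,\xi)$. Suppose that $y'=\Gamma_t(x',\xi)<y$. Convexity gives
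\[
k_t(x-y',\xi)+k_t(x'-y,\xi)\le k_t(x-y,\xi)+k_t(x'-y',\xi).
\]
Exchanging the two decisions therefore does not increase the sum of the two objectives. Hence $y'$ is also a minimizer at $(x,\xi)$, although $y$ is the smallest one. Likewise, suppose that $y''=\Gamma_t(x,\xi')>y$. Assumption~\ref{as:mono} gives
\[
k_t(x-y'',\xi)+k_t(x-y,\xi')\le k_t(x-y,\xi)+k_t(x-y'',\xi'),
\]
so $y$ is a minimizer at $(x,\xi')$, which is again a contradiction.

\emph{Step 2.} Take any ordered plan of finite cost and define $\blam$ by \eqref{eq:toll}. This is possible because $M_t$ depends only on $\lambda_{t+1},\dots,\lambda_T$, and because the right-hand side of \eqref{eq:toll} vanishes when $\xi_{t,i+1}=\xi_{t,i}$. By (a), the function
$\Delta_j(x)\triangleq M_t(x,\xi_{t,j+1})-M_t(x,\xi_{t,j})$
is nonincreasing. When the index moves from $j$ to $j+1$, the quantity $M_t(x,\xi_{t,j})-\lambda_t(\xi_{t,j})$ changes by
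\begin{equation}\label{eq:incr}
\Delta_j(x)-\Delta_j(x_{t-1,j}).
\end{equation}
Let $x=x_{t-1,i}$. Since the plan is ordered, \eqref{eq:incr} is nonnegative for $j<i$ and nonpositive for $j\ge i$. The maximum that defines $v_{t-1}(x_{t-1,i})$ is thus attained at $\xi_{t,i}$, and
\[
v_{t-1}(x_{t-1,i})+\lambda_t(\xi_{t,i})=M_t(x_{t-1,i},\xi_{t,i})\le k_t(x_{t-1,i}-x_{t,i},\xi_{t,i})+g_t(x_{t,i})+v_t(x_{t,i}).
\]
Sum over $t$ and average over $i$ with the weights $\omega_i$. It follows that $\phi(\blam)+\sum_t\E_{\mu_t}[\lambda_t]$ is at most the cost of the plan. By Lemma~\ref{lem:pen}, so is the worst-case cost of the $\blam$-greedy strategy.

\emph{Step 3.} Let $\blam$ attain the minimum in \eqref{eq:pen}. Run its greedy strategy on each sorted path, that is, set $x_{t,i}=\Gamma_t(x_{t-1,i},\xi_{t,i})$. By (b) and induction on $t$, this is an ordered plan. Its cost is the expected cost of the strategy under the distribution that puts mass $\omega_i$ on the $i^{\rm th}$ path. This distribution belongs to $\cF$, so the cost is at most $v^*$. Together with Step~2, this proves the first two parts.

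\emph{Step 4.} We use the dual prices of the stock (cf. \cite{RW}). Define the finite functions
\[
\hat k_t(p,\xi)\triangleq\min_w\{k_t(w,\xi)+pw\},\qquad \hat g_t(z)\triangleq\min_x\{g_t(x)+zx\}.
\]
They are concave in $p$ and $z$, respectively, and hence $\hat g_t(p-q)$ is supermodular in $(p,q)$. The function $\hat k_t$ is supermodular as well. To see this, let $p\le p'$ and $\xi\le\xi'$, take minimizers at $(p,\xi)$ and $(p',\xi')$, and use the smaller of them at $(p',\xi)$ and the larger at $(p,\xi')$.

Consider any finite filtration to which the noise is adapted, and any adapted prices $\tilde p_1,\dots,\tilde p_T$. Let $\tilde q_t$ be the conditional expectation of $\tilde p_{t+1}$ at step $t$, with $\tilde q_T=0$. Adding the zero quantity $\sum_t\tilde p_t(w_t+x_t-x_{t-1})$ to the cost shows that every strategy has expected cost at least
\begin{equation}\label{eq:dual}
\sum_{t\in[T]}\E\big[\hat k_t(\tilde p_t,\tilde\xi_t)+\hat g_t(\tilde p_t-\tilde q_t)\big]-x_0\E[\tilde p_1].
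\end{equation}
By the minimax theorem, there is a distribution in $\cF$ under which the least expected cost is $v^*$. Under this distribution, the decision problem is a linear program on a scenario tree. Dualizing its balance equations gives prices for which \eqref{eq:dual} equals $v^*$.

Let $\bar p_{t,i}$ and $\bar q_{t,i}$ be the averages, over the $i^{\rm th}$ interval, of the quantile functions of these $\tilde p_t$ and $\tilde q_t$. The expectation of a supermodular function of two random variables does not decrease when they are replaced by their quantile functions on $(0,1]$ (see \cite{Lorentz,Tchen}). Applying this fact, and then Jensen's inequality on each interval, we obtain
\begin{equation}\label{eq:bar}
v^*\le\sum_{i\in[N]}\omega_i\Big(\sum_{t\in[T]}\big(\hat k_t(\bar p_{t,i},\xi_{t,i})+\hat g_t(\bar p_{t,i}-\bar q_{t,i})\big)-x_0\bar p_{1,i}\Big).
\end{equation}

We next use the following form of Strassen's theorem \cite{Strassen}. Two finitely supported distributions with quantile functions $Q$ and $P$ have a coupling $(\tilde q,\tilde p)$ with $\E[\tilde p\mid\tilde q]=\tilde q$ if and only if $\int_0^yQ\ge\int_0^yP$ for all $y\in[0,1]$, with equality at $y=1$. The pair $(\tilde q_t,\tilde p_{t+1})$ is such a coupling. Taking $y$ at the endpoints of the intervals gives, for $t<T$,
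\begin{equation}\label{eq:major}
\sum_{i\le j}\omega_i\bar q_{t,i}\ge\sum_{i\le j}\omega_i\bar p_{t+1,i}\quad\forall j\in[N],\quad\text{with equality for }j=N.
\end{equation}
The vectors $\bar{\bm q}_t$ and $\bar{\bm p}_{t+1}$ are nondecreasing, so they define quantile functions whose integrals are linear on each interval. By \eqref{eq:major}, the corresponding distributions also have a coupling $(\tilde q,\tilde p)$ as above. Set
\[
K_t(i,j)\triangleq\Pr[\tilde p=\bar p_{t+1,j}\mid\tilde q=\bar q_{t,i}]\ \frac{\omega_j}{\Pr[\tilde p=\bar p_{t+1,j}]}.
\]
The matrix $\bm K_t$ is stochastic, with $\bm\omega^\top\bm K_t=\bm\omega^\top$ and $\bm K_t\bar{\bm p}_{t+1}=\bar{\bm q}_t$.

Let $\tilde\imath_t$ be the Markov chain with initial distribution $\bm\omega$ and transition matrices $\bm K_t$. Then $\PP^*\in\cF$. In the filtration of the chain, the price $\bar p_{t+1,\tilde\imath_{t+1}}$ has conditional expectation $\bar q_{t,\tilde\imath_t}$. For these prices, \eqref{eq:dual} is the right-hand side of \eqref{eq:bar}. Hence every strategy costs at least $v^*$ under $\PP^*$, even if it observes the chain.
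\end{proof}

We now turn to computation. The size of the ordered problem does not depend on the number of stock levels.

\begin{corollary}\label{cor:flow}
In the setting of Theorem~\ref{thm:sort}, the value $v^*$ and an optimal ordered plan are obtained from one minimum cost flow problem with $TN+1$ nodes, and a worst-case chain is computable in polynomial time. If $x_0$ and all breakpoints are integers, then $\bpi^*$ can be chosen to take only integer decisions.
\end{corollary}

\begin{proof}
Every term and every constraint of \eqref{eq:ord} is a convex piecewise linear function of one variable or of the difference of two. Such a problem is the dual of a minimum cost flow problem with one node per variable and one additional node, and it has an integer optimal solution when the breakpoints are integers (see \cite{AHO}).

To find a chain, maximize the right-hand side of \eqref{eq:bar} over nondecreasing vectors that satisfy \eqref{eq:major} and $\bar{\bm q}_T=\bm 0$. This is a linear program of polynomial size with value at least $v^*$. The last part of Step~4 applies to its solution, and each $\bm K_t$ is a solution of a linear system of inequalities.

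Finally, take an integer optimal plan, and suppose that $v_t$ has integer breakpoints. Then so do $G_t$ and each $M_t(\cdot,\xi)$. By \eqref{eq:incr}, the maximizing outcome in \eqref{eq:rec} can be chosen to change only at the points $x_{t-1,j}$. Hence $v_{t-1}$ has integer breakpoints too. By induction, $\Gamma_t(x,\xi)$ is an integer for every $t$ and every integer $x$.
\end{proof}

\begin{remark}\label{rem:stop}
For optimal stopping, an integer plan assigns a selling time $\tau_i$ to each sorted path. With the convention $\xi_{T+1,i}=0$ for not selling, the largest revenue that can be guaranteed under unknown dependence is
\[
\max\Big\{\sum_{i\in[N]}\omega_i\,\xi_{\tau_i,i}\ \Big|\ T+1\ge\tau_1\ge\dots\ge\tau_N\ge1\Big\}.
\]
For the newsvendor with linear ordering costs, the convexity of $G_t$ makes $\bpi^*$ a base-stock strategy, truncated at the capacity.
\end{remark}

\begin{remark}\label{rem:sharp}
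Under independence, computing the optimal cost of single-item inventory control is $\#$P-hard \cite{Halman}. For storage problems this is seen directly. Let $\tilde\xi_t$ be uniform on $\{0,a_t\}$ with $a_t$ a positive integer, allow no orders, and charge only the final backlog. The costs for the initial stocks $B$ and $B+1$ differ by $\Pr[\sum_t\tilde\xi_t>B]$, which determines the number of solutions of a knapsack inequality. Both assumptions hold in this instance, and the holding costs have two distinct slopes.
\end{remark}

\section{Ambiguous Marginals Case}\label{sec:amb}

We now allow arbitrary polytopes $\cZ_t$ and windows, and we drop Assumption~\ref{as:mono}. An outcome may then be, for example, a vector of a demand, a price and a capacity. Each $\cZ_t$ is given as the projection of an explicit polyhedron, with one coordinate for each value of $\eta_t$. In particular, the input size is at least the number of values of $\eta_t$.

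The reason for tractability is that a maximum of piecewise linear functions has no slopes other than theirs. An expectation, in contrast, averages the slopes and can multiply their number at every step.

\begin{theorem}\label{thm:poly}
Consider a storage problem under Assumption~\ref{as:convex}. Suppose that either
\begin{enumerate}
\item[(i)] $m=1$, or
\item[(ii)] the functions $g_1,\dots,g_T$ have at most $r$ distinct slopes in total, where $r$ is a fixed constant.
\end{enumerate}
Then $v^*$ and a distributionally robust strategy can be computed exactly in time polynomial in the input size. The strategy is deterministic, takes real-valued decisions, and depends only on the step, the stock and the last $m$ outcomes.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pen}, it suffices to solve \eqref{eq:pen} and to carry out \eqref{eq:rec} for an optimal penalty. We bound the number of pieces (Step~1) and the size of the numbers (Step~2), and then optimize over penalties (Step~3). After rescaling the units of stock and cost, $x_0$ and all breakpoints, slopes and intercepts of the data are integers. Let $n$ be the input size.

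\emph{Step 1.} Fix any real penalty. Let $\Sigma_t$ consist of $0$, the slopes of all $k_t(\cdot,\xi)$ and the slopes of all $G_t(\cdot,\zeta)$, and let $\Sigma_{T+1}=\{0\}$. The function $M_t(\cdot,\eta_t)$ is an infimal convolution. Its slopes are among those of its two components, and its convex conjugate is the sum of their conjugates, which we denote by $k_t^\star$ and $G_t^\star$. Therefore, for $x\in\cX_{t-1}$,
\begin{equation}\label{eq:lines}
\begin{aligned}
v_{t-1}(x,\zeta_{t-1})&=\max_{s\in\Sigma_t}\{sx+\beta_t(s,\zeta_{t-1})\},\\
\beta_t(s,\zeta_{t-1})&\triangleq\max_{\xi_t\in\Xi_t}\{-k_t^\star(s,\xi_t)-G_t^\star(s,\zeta_t)-\lambda_t(\eta_t)\}.
\end{aligned}
\end{equation}
We set $\beta_{T+1}=0$. Each slope of $G_t(\cdot,\zeta)$ is a slope of $g_t$ plus an element of $\Sigma_{t+1}$. Hence each element of $\Sigma_t$ is the sum of at most one slope of a withdrawal cost and at most $T$ slopes of holding costs. In particular, it is an integer of polynomial length.

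In case (ii), this gives $|\Sigma_t|\le(n+1)(T+1)^r$. In case (i), there is a single function $G_t$, and its breakpoints are among those of $g_t$ and $v_t$. Thus $|\Sigma_t|$ exceeds $|\Sigma_{t+1}|$ by at most one plus the number of pieces in the data of step $t$, and $|\Sigma_t|=O(n)$.

\emph{Step 2.} The maximum that defines $G_t^\star(s,\zeta)$ is attained at a breakpoint $z$ of $G_t(\cdot,\zeta)$. Either $z$ is a breakpoint of $g_t$, or it is the crossing point
\[
z=\frac{\beta_{t+1}(s',\zeta)-\beta_{t+1}(s'',\zeta)}{s''-s'}
\]
of two lines that are active at $z$, with $s'<s''$ in $\Sigma_{t+1}$. So each $\beta_t(s,\zeta)$ equals an affine expression in one value of $\lambda_t$ and at most two values of $\beta_{t+1}$. Its coefficients are at most $2^{\mathrm{poly}(n)}$ in absolute value and have the common denominator
\[
D_t\triangleq\prod_{s'<s''\text{ in }\Sigma_{t+1}}(s''-s').
\]
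By Step~1, $D_1\cdots D_T$ has polynomial length. By backward induction, every $\beta_t(s,\zeta)$, and also $\phi(\blam)$, is the value at $\blam$ of a rational affine form whose encoding length is at most a polynomial $L(n)$. The form may depend on $\blam$, but the bound does not.

This has two consequences. First, for rational $\blam$ the recursion \eqref{eq:lines} runs in polynomial time. Second, the convex function $\phi$ agrees at each point with one of the finitely many affine forms of length at most $L(n)$. A form that agrees with $\phi$ on an open set is a minorant of $\phi$, and the union of these open sets is dense. Hence $\phi$ is a maximum of such forms.

\emph{Step 3.} We can also compute one of these forms that is active at a given rational $\blam$. Let $\bm e_1,\dots,\bm e_d$ be the coordinate vectors in the space of penalties, and let $\blam^j=\blam+\sum_{l\le j}\epsilon^l\bm e_l$ for $j=0,\dots,d$. Take $\epsilon=2^{-L'}$, where $L'$ is a sufficiently large polynomial in $n$ and the length of $\blam$. Then the form with the lexicographically largest gradient among those active at $\blam$ is active at every $\blam^j$. The $d+1$ values $\phi(\blam^j)$ determine it.

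Each $\sigma_t$ is a maximum of linear forms given by the vertices of $\cZ_t$. These have polynomial length, and an active one is found by linear programming. The polyhedron
\[
\{(\blam,y_0,\dots,y_T)\mid y_0\ge\phi(\blam),\ y_t\ge\sigma_t(\lambda_t)\ \ \forall t\in[T]\}
\]
is therefore described by inequalities of polynomial length and has a polynomial-time separation algorithm. A linear function can be minimized exactly over any such polyhedron in polynomial time \cite[Theorem~6.4.9]{GLS}. Minimizing $y_0+\dots+y_T$ solves \eqref{eq:pen}.
\end{proof}

\begin{remark}
Case (i) includes risk aversion. For $\alpha\in(0,1)$, the conditional value-at-risk under $\PP$ is the largest expectation over distributions $\mathbb Q\le\PP/\alpha$. A distribution $\mathbb Q$ satisfies this inequality for some $\PP$ with marginals $\mu_t$ if and only if its own marginals are at most $\mu_t/\alpha$, since the remaining mass can be coupled arbitrarily. Minimizing the worst-case conditional value-at-risk of the total cost is thus problem \eqref{eq:main} with $\cZ_t=\{\mu\mid\mu\le\mu_t/\alpha\}$.
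\end{remark}

\section{General Case}\label{sec:general}

In this section $m=1$, and each $\tilde\xi_t$ is either deterministic or uniform on two outcomes.

\subsection{Two Stocks or Random Holding Costs}

\begin{proposition}\label{prop:two}
Computing $v^*$ is NP-hard if storage problems are extended in either of two ways: $g_t$ may depend on $\xi_t$, or the stock and the withdrawal lie in $\R^2$, with convex piecewise linear costs on $\R^2$.
\end{proposition}

\begin{proof}
Let $a_1,\dots,a_T$ be an instance of \textsc{Partition}. Let $\xi_t=\pm1$ and $x_0=0$, and force $w_t=a_t\xi_t$. With the holding cost $a_t\xi_tx_t$, the total cost is
\[
-\frac12\Big(\sum_ta_t\xi_t\Big)^2-\frac12\sum_ta_t^2.
\]
An equal mixture of $\bxi$ and $-\bxi$ has the required marginals. Hence $v^*=-\frac12\sum_ta_t^2$ if and only if a partition exists.

For the second extension, let $B=(\sum_ta_t)^2$. Add a second stock $x'$, which receives $B\xi_t$ at step $t$ and is forced back to $0$ at an extra step. The holding cost $|a_tx_t+x_t'|$ equals $B+a_t\xi_tx_t$, so the same argument applies.
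\end{proof}

\subsection{Finite Markov Decision Processes}

Suppose now that the states, actions, costs and transitions are listed explicitly. Under independence, backward induction takes polynomial time. Under unknown dependence, the noise can carry a long message that the decision maker has to check.

\begin{theorem}\label{thm:pspace}
There is a constant $c>0$ for which the following promise problem is PSPACE-complete. The input is an explicitly listed finite MDP of size $n$, with $n^{-c}\le1/3$, whose total cost is always $0$ or $1$. Each $\tilde\xi_t$ is a fair bit, and their dependence is unknown. Decide whether $v^*\le n^{-c}$ or $v^*\ge1-n^{-c}$.
\end{theorem}

We use Shen's version \cite{Shen} of Shamir's protocol \cite{Shamir}. Let $\Psi$ be a quantified Boolean formula in conjunctive normal form in which each variable occurs at most three times. Deciding such formulas is PSPACE-complete: replace the occurrences of each variable by innermost existential copies, tied to it by a cycle of implications. Over a finite field $\mathbb F_q$, the protocol has $R=\mathrm{poly}(|\Psi|)$ rounds. In round $j$, a polynomial $H_j$ of degree at most $3$ is followed by a challenge $\rho_j\in\mathbb F_q$. Whether a transcript is accepted is decided in time $\mathrm{poly}(|\Psi|,\log q)$. There are polynomials $H_j^*$ of degree at most $3$, determined by $\rho_1,\dots,\rho_{j-1}$, with the following properties.
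\begin{itemize}
\item[(P1)] If $\Psi$ is true, every transcript with $H_j=H_j^*$ for all $j$ is accepted.
\item[(P2)] If $\Psi$ is false, every accepted transcript has a round with $H_j\ne H_j^*$ and $H_j(\rho_j)=H_j^*(\rho_j)$.
\end{itemize}
We combine this protocol with the fingerprinting technique for checking a computation in small space \cite{Lipton}.

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
\emph{Step 1: construction.} Let $q$ be a power of two. By adding one variable for each gate of a circuit for the acceptance test, we obtain $J$ clauses on strings $\bm z\in\{0,1\}^L$, with $J,L\le\mathrm{poly}(|\Psi|,\log q)$, such that a transcript is accepted if and only if it is the prefix of a satisfying string. Choose $q=\mathrm{poly}(|\Psi|)$ so large that $3R$, $J$ and $L$ are at most $\sqrt q$.

The first noise bit is a mask, which is added modulo two to all later bits. The decoded bits are read as strings $\bm z^0,\bm z^1,\dots,\bm z^J\in\{0,1\}^L$, and the beginning of $\bm z^0$ is read as a transcript $(H_1,\rho_1,\dots,H_R,\rho_R)$. At the first step, the decision maker chooses $\alpha\in\mathbb F_q$. After the last bit of each $H_j$ in $\bm z^0$, she chooses a set $B_j\subseteq\mathbb F_q$ with $|B_j|\le3$. An alarm is raised if
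\begin{enumerate}
\item[(A)] $\rho_j\in B_j$ for some $j\in[R]$, or
\item[(B)] $\bm z^l$ violates the $l^{\rm th}$ clause for some $l\in[J]$, or
\item[(C)] $\sum_iz_i^l\alpha^i\ne\sum_iz_i^0\alpha^i$ for some $l\in[J]$.
\end{enumerate}
The total cost is $0$ if there is an alarm and $1$ otherwise.

The state stores the step, the mask, $\alpha$, the two sums in (C), the current set $B_j$, the bits of $\rho_j$ read so far, and two flags for the current clause and the alarm. This gives $O(JLq^7)$ states. The instance is built in polynomial time and has size $n=q^{\Theta(1)}$.

\emph{Step 2: $\Psi$ is true.} Draw the challenges independently and uniformly, and let $H_j=H_j^*$. By (P1), the transcript extends to a satisfying string $\bm z^0$. Let $\bm z^l=\bm z^0$ for all $l$, and apply an independent fair mask. Every noise bit is then fair, so this distribution belongs to $\cF$. Alarms (B) and (C) never occur. Under any strategy, $\rho_j$ is independent of $B_j$, so (A) has probability at most $3R/q$. Hence $v^*\ge1-q^{-1/2}$.

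\emph{Step 3: $\Psi$ is false.} Let the decision maker draw $\alpha$ uniformly. In round $j$ she takes $B_j$ to be the set of roots of $H_j-H_j^*$ if this polynomial is nonzero, and $B_j=\emptyset$ otherwise. This depends only on the history.

Fix any noise sequence. If $\bm z^0$ satisfies all clauses, then (A) occurs by (P2). Otherwise $\bm z^0$ violates some clause $l$. If $\bm z^l=\bm z^0$, then (B) occurs. If $\bm z^l\ne\bm z^0$, then (C) occurs for all but at most $L$ values of $\alpha$. The cost is therefore at most $L/q$ on every sequence, and $v^*\le q^{-1/2}$. Since $q^{-1/2}\le n^{-c}$ for a constant $c>0$, hardness follows.

\emph{Step 4: membership.} For a fixed strategy, the worst-case cost is the value of the concave envelope of $u(\bpi,\cdot)$ at the center of $[0,1]^T$. The envelope takes values in $[0,1]$, so it has a supergradient in $[-2,2]^T$ there. Thus
\[
v^*=\min_{\blam\in[-2,2]^T}\ \min_{\bpi}\ \max_{\bxi}\Big\{u(\bpi,\bxi)-\sum_t\lambda_t(\xi_t-\tfrac12)\Big\}.
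\]
Replacing the rule at step $t$ by the conditional distribution of $a_t$ given $(s_{t-1},\xi_1,\dots,\xi_t)$ does not change $u(\bpi,\cdot)$. The inner problem is then a game with $2T$ moves, in which one player chooses a bit and the other chooses a table of action probabilities for all states. Rounding $\blam$ and the tables to multiples of $1/\mathrm{poly}(n)$ changes the value by less than $1/10$. The rounded game is evaluated by depth-first search in polynomial space.
\end{proof}

\section{Numerical Examples}\label{sec:num}

The following instances have known marginals and can be checked by hand.

\begin{example}[The cost of assuming independence]\label{ex:unsafe}
Demand is $0$ or $1$, with equal probability, in each of $T\ge3$ periods. Up to one unit can be ordered for free before the first period. Holding costs $1$ per unit and period. Backlog costs $3$ in the first period and nothing afterwards.

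Under independence, ordering the unit costs $1-2^{-T}$ and not ordering costs $3/2$, so the unit is ordered. It is still ordered if an adversary may move each conditional probability by $0.05$. Its worst-case cost over $\cF$ is $T/2$.

The sorted paths are all zeros and all ones. With orders $y_1$ and $y_2$ on these paths, problem \eqref{eq:ord} minimizes $\frac12Ty_1+\frac32(1-y_2)$ subject to $1\ge y_1\ge y_2\ge0$. Hence $v^*=3/2$, and assuming independence loses a factor of $T/3$.
\end{example}

\begin{example}[An intermediate worst case]
One unit can be bought at a price that is uniform on $\{1,3\}$, and then sold at a price that is uniform on $\{0,5\}$. The ordered problem maximizes the profit $\frac12(-y_1+2y_2)$ subject to $1\ge y_1\ge y_2\ge0$, which gives $1/2$. The best profit is $3/4$ if the prices are independent and $1$ if they move together, so neither distribution is the worst. A chain that keeps the rank with any probability in $[0.6,0.8]$ holds the profit to $1/2$.
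\end{example}

\begin{example}[Separable rules are not optimal]\label{ex:affine}
Consider optimal stopping, in the fractional form of Example~\ref{ex:stop}, with the equally weighted sorted paths $(0,0,1)$, $(0,2,1)$ and $(3,2,1)$. By Remark~\ref{rem:stop}, a revenue of $2$ can be guaranteed. Any strategy that does so must collect the highest price on each of the three paths. Its second sale $w_2(\xi_1,\xi_2)$ therefore satisfies $w_2(0,0)=0$, $w_2(0,2)=1$ and $w_2(3,2)=0$. If $w_2$ were the sum of a function of $\xi_1$ and a function of $\xi_2$, we would have $w_2(3,0)=-1$, which is infeasible.
\end{example}

\section{Conclusion}\label{sec:concl}

We have studied distributionally robust sequential decisions without independence across stages. For a single stock with convex piecewise linear costs and deterministic holding cost functions, marginal information leads to a problem that is exactly solvable in polynomial time, although its independent counterpart is $\#$P-hard. With known marginals and monotone noise, it reduces to ordered planning on the sorted data. For general finite MDPs, removing independence makes even a rough approximation PSPACE-hard.

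Our positive results do not cover positive lead times, fixed ordering costs or networks of stocks. Proposition~\ref{prop:two} uses a holding cost that couples the two stocks, so it does not settle the complexity of lead times or of networks with separable costs. It would be of interest to know whether ordered plans give exact or approximate solutions for those systems.

\end{document}
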